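# A Study of Greedy Controllers for Reinforcement Learning in the Continuous Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Reinforcement Learning* (RL) algorithms for deterministic problems in continuous time and space replace the system by a *Markov Decision Process* (MDP) on a grid of step $\delta$. Their values are known to converge as $\delta\to0$. We ask whether the *control* stored in the grid becomes optimal when it is applied to the continuous system.

The answer is no. We give a problem with constant dynamics and reinforcements, on a smooth convex domain, in which the greedy control is wrong at 99% of the vertices for every small $\delta$. The value function is at least $0.99$, yet the usual controllers obtain at most $0.01$ from 99% of the initial states.

We then show that the same table yields an asymptotically optimal controller if it is read at a vertex that maximizes the value minus a quadratic penalty, instead of at the nearest vertex. Away from the boundary this requires no model and no memory. Finally, we determine how far from the current state one has to look. For finite differences on a torus, the worst-case loss of the best controller of radius $\rho$ is of order $\min\{1,\delta/\rho^{2-\alpha}\}$ for $\delta\le\rho\le c\sqrt\delta$, where $\alpha$ is the Hölder exponent set by the discount and the dynamics.

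**Keywords:** reinforcement learning, dynamic programming, optimal control, feedback synthesis, finite difference and finite element methods, numerical diffusion

## 1. Introduction

This paper concerns the last step of RL in the continuous case, in which a learned table is used to control the system. Munos (2000) discretizes the *Hamilton-Jacobi-Bellman* (HJB) equation by the finite difference (FD) and finite element (FE) schemes of Kushner and Dupuis (1992). He proves that the learned values converge to the value function, even when the data are only approximately known. His theorem does not say what reinforcement the system collects when it follows the table.

There are two obstacles to such a statement. The first is the **small time step**. An error $\varepsilon$ on the values gives a bound of order $\varepsilon/(1-\gamma^\tau)$ on the loss of a greedy policy (Singh & Yee, 1994). Here $\tau$ is of order $\delta$, so even $\varepsilon=O(\delta)$ gives nothing.

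The second is **numerical diffusion**. The MDP is stochastic although the system is deterministic, and its optimal policy may select a control only for the noise that comes with it. In the MDP this gamble is settled in a few steps and hardly changes the values. The real system has no such noise, and may wait indefinitely for the outcome. We show that this happens even when the MDP is solved exactly.

The positive results that we know of concern other settings. Dupuis and Szpiro (2001) prove convergence of the discrete feedback on regions of strong regularity, for a class of problems whose cost is quadratic in the control. Bayraktar and Kara (2023) prove near-optimality of nearest-neighbor policies for non-degenerate diffusions, with cells that are small compared with the time step. On the negative side, a recent preprint (arXiv:2612.23350) reports that interpolating the values can destabilize the closed loop in the cells next to an unstable equilibrium. The failure described here is a loss of almost all the reinforcement, from almost all of the state-space, at every fine resolution.

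Our remedy descends from the extremal shift of Krasovskii and Subbotin (1988) and from feedback synthesis by quadratic convolution (Clarke, Ledyaev, Sontag, & Subbotin, 1997; Ishii & Koike, 2000; Kunisch & Vásquez-Varas, 2024). The closest result is that of Averboukh (2016). He simulates a Markov chain as a guide and steers the system towards it, with loss $O(\sqrt\delta)$ for finite-horizon games in the whole space. That strategy is random, has memory, and uses the dynamics. Away from the boundary, ours is a stationary feedback that only looks up stored controls. It covers exit problems with an arbitrary discount, and we prove a matching lower bound in terms of the distance at which the table is read. We know of no earlier bound of this kind.

Section 2 defines the problem, the schemes and the radius of a controller.

Section 3 gives the example with constant coefficients (Theorem 1, proved in Appendix A).

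Section 4 constructs a convergent controller (Theorem 2, proved in Appendix B).

Section 5 determines the necessary radius (Theorem 3, proved in Appendix C).

## 2. A formalism for controlling the system from a table

### 2.1. The control problem

Let $O\subset\mathbb R^d$ be bounded and open with a $C^2$ boundary, and let $U$ be a finite set of controls. The state follows $\dot x=f(x,u)$. The dynamics $f(\cdot,u)$, the current reinforcement $r(\cdot,u)$ and the boundary reinforcement $R$ are bounded and Lipschitz on $\mathbb R^d$. Fix $\gamma\in(0,1)$ and put $\lambda=-\ln\gamma$. A trajectory that leaves $\bar O$ at time $t_*\le\infty$ collects

$$\int_0^{t_*}\gamma^t\,r(x(t),u(t))\,dt+\gamma^{t_*}R(x(t_*)).\tag{1}$$

The **value function** $V(x)$ is the supremum of (1) over measurable controls, starting from $x$.

With $\vec n$ the outward normal, we assume condition (9) of Munos (2000), which for finite $U$ reads

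$$\min_u f(x,u)\cdot\vec n(x)\ne0\quad\text{and}\quad\max_u f(x,u)\cdot\vec n(x)\neq0\qquad\text{for all }x\in\partial O.\tag{2}$$

Then $V$ is continuous on $\bar O$ (Barles & Perthame, 1990; Munos, 2000, Theorem 2). Where $V$ is differentiable, the **optimal feedback** is a maximizer of $DV(x)\cdot f(x,u)+r(x,u)$.

We also allow $O$ to be a flat torus, in which case everything concerning the boundary is omitted.

### 2.2. The approximation schemes

Fix $K\ge1$. The **vertices** form two disjoint finite sets: $\Sigma^\delta\subset O$, and a frontier $\partial\Sigma^\delta$ within Hausdorff distance $K\delta$ of $\partial O$. Every point of $\bar O$ is within $K\delta$ of a vertex. To each $\xi\in\Sigma^\delta$ and $u\in U$, the scheme assigns a time $\tau=\tau(\xi,u)$ and a random vertex $\xi'$ such that

$$\delta/K\le\tau\le K\delta,\qquad|\xi'-\xi|\le K\delta,\qquad|\mathbb E\xi'-\xi-\tau f(\xi,u)|\le K\delta^2.\tag{3}$$

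The table is the solution of $V^\delta=R$ on $\partial\Sigma^\delta$ and

$$V^\delta(\xi)=\max_uQ^\delta(\xi,u),\qquad Q^\delta(\xi,u)=\gamma^\tau\,\mathbb EV^\delta(\xi')+\tau\,r(\xi,u)\qquad\text{on }\Sigma^\delta.\tag{4}$$

A control that attains the maximum is **greedy** at $\xi$.

In the FD scheme, $\Sigma^\delta=\delta\mathbb Z^d\cap O$, $\tau=\delta/\|f\|_1$, and $\xi'=\xi\pm\delta e_i$ with probability $f_i^\pm/\|f\|_1$. It satisfies (3) when $\|f\|_1$ is bounded below. In the FE scheme, the law of $\xi'$ is given by the barycentric coordinates of $\xi+\tau f(\xi,u)$.

The tables are bounded by a constant $M_V$ independent of $\delta$. We use the convergence theorem for monotone consistent schemes (Barles & Souganidis, 1991; Munos, 2000, Theorem 5):

$$\max_{\xi\in\Omega\cap\Sigma^\delta}|V^\delta(\xi)-V(\xi)|\to0\quad\text{as }\delta\to0,\quad\text{for every compact }\Omega\subset O.\tag{5}$$

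### 2.3. Controllers and their radius

A **controller** observes the state at times $0,h,2h,\dots$, where $0<h\le\delta/K$, and chooses a control to be held until the next observation. It may be random and may depend on the past. We write $J(x)$ for the expected reinforcement (1) that it obtains on the continuous system from $x$. Its **loss** is $V-J$. All our estimates are uniform in $h$.

**Definition 1.** A controller has **radius** $\rho$ if it applies $u$ whenever the closed ball of radius $\rho$ around the observed state lies in $O$ and all the vertices in this ball have $u$ as their only greedy control. We only consider radii for which such balls contain a vertex.

Thus the controller has to follow a unanimous neighborhood, and is otherwise free. The following rules all have radius $O(\delta)$:

- use a greedy control of the nearest vertex;
- maximize the linearly or multilinearly interpolated Q-values;
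- draw a vertex of the current simplex at random and use its greedy control.

In what follows, $c$ and $C$ denote positive constants that are independent of the discretization and controller parameters and may change from line to line.

## 3. The problem illustrated with a simple example

**Theorem 1** (*Failure of the greedy control*). *Let $\gamma\in(0,1)$, $m\ge1$ and $\eta\in(0,1/2)$. There is a problem on a bounded convex $C^\infty$ domain of $\mathbb R^3$ that satisfies (2), has $f$ and $r$ independent of the state, and has $R\equiv1$ and $V\ge1-\eta$, such that the following holds for the FD scheme and every small enough $\delta$.*

*(i) At a fraction at least $1-\eta$ of the vertices of $\Sigma^\delta$, the function $V$ is smooth, the optimal feedback and the greedy control are both unique, and they differ.*

*(ii) There is a set of initial states of volume at least $(1-\eta)\operatorname{vol}(O)$ from which every controller of radius $m\delta$ obtains $J\le\eta$.*

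### 3.1. The example

Take a large integer $q\ge3$ and a large number $\Lambda$. Put $a=\lambda q^3$ and $\ell=\eta/(a+\lambda)$, and write

$$w=x_2-x_3,\qquad s=x_1-w/q,\qquad\bar x=(x_2,x_3).$$

The domain is a slightly tilted plate: any smooth convex open set with

$$\{|s|<\ell,\ |\bar x|\le\Lambda\}\subset O\subset\{|s|<\ell,\ |\bar x|<\Lambda+1\}.$$

There are seven controls.

| control | $f$ | $r$ |
|---|---|---|
| axial | $\pm e_1$ | $-a$ |
| lateral | $\pm e_2,\ \pm e_3$ | $-2a$ |
| coasting | $(e_2+e_3)/2$ | $0$ |

Condition (2) holds because all the directions $\pm e_i$ are available. Far from the rim, it is optimal to move axially to the nearer face. Coasting is parallel to the faces and only wastes time.

### 3.2. Outline of the proof

On the grid each face is a staircase, and coasting becomes a symmetric random walk in the variable $s$. By coasting for about $q^2$ steps, the MDP has a chance of passing the edge of a stair, which saves one axial step. This gamble pays just before the exit. Since a cost is better paid late than early, it pays from the start. Hence coasting is the only greedy control on all but a fraction $2/q$ of the grid lines parallel to $e_1$. In the continuous system, coasting leaves $s$ and $w$ unchanged, so the state stays among those lines.

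*Remark.* The same MDP is an FE scheme with $\tau=\delta$, on a triangulation of the lattice that has edges in the direction $e_2-e_3$. Moreover, since the data are constant, the estimates used by the model-based algorithm of Munos (2000, Section 5.2) are exact. That algorithm therefore converges to this very table.

## 4. Designing convergent controllers

### 4.1. The proximal controller

Choose a weight $\kappa$ with $1\ll\kappa\ll1/\delta$. Away from the boundary, the rule is:

$$\text{at state }x,\text{ apply a greedy control of a vertex }\xi\text{ that maximizes }\ V^\delta(\xi)-\kappa|\xi-x|^2.\tag{6}$$

The nearest-vertex rule corresponds to $\kappa=\infty$. Geometrically, (6) replaces the Voronoi cells of the vertices by the cells of a power diagram with weights $V^\delta/\kappa$. Some cells are empty, and the controls of their vertices are never used. On a torus, (6) is the whole definition.

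### 4.2. Treatment of the boundary

Near $\partial O$, the controller has to exit when the table says so and avoid exiting otherwise, since $V>R$ may hold there. For this we use $f$ in a fixed collar around $\partial O$, which can be arbitrarily thin. We adapt the penalty to an inward direction, as is done for oblique reflection and for state constraints (Lions & Sznitman, 1984; Ishii & Koike, 2000).

Let $\psi\in C^2(\mathbb R^d)$ be positive in $O$, equal to the signed distance to $\partial O$ near $\partial O$, and locally constant outside the collar. Let $\Gamma$ be the set of boundary points at which some control points strictly inward. By (2), it is a union of components of $\partial O$.

Choose $c_0>0$ such that $\max_uf\cdot D\psi\ge2c_0$ near $\Gamma$. There, define

$$U(x)=\{u:\ f(x,u)\cdot D\psi(x)>c_0\}.$$

Let $\nu(x)$ be the average of the vectors $f(x,u)$ with weights proportional to $(f\cdot D\psi-c_0)^+$. Define a symmetric matrix $A(x)$ near $\Gamma$ by

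$$z^TAz=\Big|z-\frac{z\cdot D\psi}{\nu\cdot D\psi}\,\nu\Big|^2+(z\cdot D\psi)^2.$$

It is Lipschitz and positive definite, and

$$A\nu=(\nu\cdot D\psi)\,D\psi\qquad\text{near }\Gamma.\tag{7}$$

Using a cutoff, extend $A$ to a Lipschitz, uniformly positive definite field that equals the identity outside the collar. With $M=2(\|r\|_\infty+\lambda M_V)/c_0$, put

$$P(x,\xi)=\kappa(\xi-x)^TA(x)(\xi-x)+M\big(\psi(\xi)-\psi(x)\big),\qquad W(x)=\max_\xi\big[V^\delta(\xi)-P(x,\xi)\big].\tag{8}$$

The maximum is over all vertices.

**Definition 2** (*Proximal controller*). At the observed state $x$, select a maximizer $\xi$ in (8).

- **(a)** If $\xi\in\partial\Sigma^\delta$, take the control that points most outward at a boundary point nearest to $x$, and keep it until exit.
- **(b)** Otherwise, if $\operatorname{dist}(x,\Gamma)\le\|f\|_\infty\delta$, apply a control of $U(x)$ that maximizes $(\xi-x)^TA(x)f(x,u)$.
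- **(c)** Otherwise, apply a greedy control of $\xi$.

### 4.3. Convergence of the controller

**Theorem 2** (*Convergence of the proximal controller*). *Consider any problem and scheme of Section 2, and initial states in a compact set $\Omega\subset O$. There is $\kappa_0$ such that the following holds for $\kappa_0\le\kappa\le1/\delta$.*

*(i) The proximal controller has radius $C\kappa^{-1/2}$. If $\kappa\to\infty$ and $\kappa\delta\to0$, then $\sup_\Omega(V-J)\to0$.*

*(ii) Suppose that for some $\alpha\in(0,1]$ and $H$ independent of $\delta$, all pairs of vertices satisfy*

$$|V^\delta(\xi)-V^\delta(\zeta)|\le H(|\xi-\zeta|+\delta)^\alpha.\tag{9}$$

*Write $\kappa=\sigma^{\alpha-2}$. Then the controller has radius $C\sigma$ and, if $\xi_0$ is a vertex nearest to $x\in\Omega$,*

$$J(x)\ge V^\delta(\xi_0)-C\Big(\sigma^\alpha+\frac{\delta}{\sigma^{2-\alpha}}\Big).\tag{10}$$

Thus any radius $\rho\gg\sqrt\delta$ is enough, with no assumption on the discount or on the regularity of $V$. The table of Section 3 satisfies (9) with $\alpha=1$ (Lemma 1). In that example, a radius of $m'$ cells therefore brings the loss down to $C/m'+o(1)$.

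#### 4.3.1. Outline of the proof

Let the system and the MDP make one step with the same control, from $x$ and from $\xi$ respectively. Their mean displacements almost agree, so the noise raises the expected penalty at a rate of only $O(\kappa\delta)$. Selecting the best vertex again is at least as good as accepting the random one. Hence $W$ is, up to small errors, a lower bound on what the controller collects.

*Remark.* The proof uses (4) only up to errors $O(\delta^2)$. It therefore also applies to the table computed from a fixed learned model in which $f$ and $r$ are known within $O(\delta)$.

## 5. The radius that is needed

Consider the FD scheme on the torus $(\mathbb R/2\pi\mathbb Z)^3$, with $2\pi/\delta$ an integer. Fix $L>0$ with $L\neq\lambda$, and put

$$\alpha=\min\{1,\lambda/L\}.$$

Let $\mathcal P$ be the class of problems with $1\le\|f\|_1\le1+L$, $|r|\le3$, and

$$\|f(x,u)-f(y,u)\|_1\le L\|x-y\|_1,\qquad|r(x,u)-r(y,u)|\le\|x-y\|_1.$$

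Define the worst-case loss

$$\mathcal E(\delta,\rho)=\sup_{\mathcal P}\ \inf_{\text{controllers of radius }\rho}\ \sup_x\ \big(V(x)-J(x)\big).$$

The controller in this definition may depend on the whole problem.

**Theorem 3** (*Sharp radius*). *There are $c,C>0$, depending only on $\gamma$ and $L$, such that for small $\delta$ and $\delta\le\rho\le c\sqrt\delta$,*

$$c\,\min\Big\{1,\frac{\delta}{\rho^{2-\alpha}}\Big\}\le\mathcal E(\delta,\rho)\le C\,\min\Big\{1,\frac{\delta}{\rho^{2-\alpha}}\Big\}.\tag{11}$$

*If $L>\lambda$, there is moreover a single real-analytic problem with two controls, independent of $\delta$, in which $V(0)=1/\lambda$ while every controller of radius $c\,\delta^{1/(2-\alpha)}$ obtains $J(0)=0$.*

The critical radius is therefore $\delta^{1/(2-\alpha)}$. When the dynamics expand faster than the discount, the number of cells to look across grows as a power of $1/\delta$. As $\alpha\to0$ the exponent tends to $1/2$, so the exponent of the general sufficient radius $\sqrt\delta$ cannot be improved.

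### 5.1. Outline of the proof

The upper bound is achieved by rule (6). For the lower bound, we use a plane $w=0$ that is invariant under all controls and unstable under one of them. Being at distance $|w|$ from the plane is worth about $|w|^\alpha$. Numerical diffusion covers this distance in time $w^2/\delta$, so the MDP waits for it when $|w|^\alpha\gg w^2/\delta$. The real system never leaves the plane, and waits forever.

## 6. Conclusion and future work

Convergence of the values does not make the greedy control good for the continuous system, even when the data are constant and the MDP is solved exactly. The table nevertheless contains a near-optimal controller. One obtains it by changing the vertex at which the table is read, and Theorem 3 shows how far away that vertex must be allowed to lie.

Several questions remain. Our lower bounds concern controllers that follow the stored controls. They do not cover controllers that use a model to redo the maximization at every state. Our examples are three-dimensional, and we do not know whether Theorem 1 has an analogue for the FD scheme in the plane. Finally, Theorem 2 concerns a table that solves its equation. The weak contraction property of Munos (2000) allows values that keep oscillating, and it would be useful to know which oscillations a model-free controller can tolerate.

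## Appendix A: Proof of Theorem 1

Put $\Lambda_0=\Lambda-1/\lambda$, and call the part of $O$ where $|\bar x|\le\Lambda_0$ the *core*.

### A.1. The continuous problem

From any state, an axial control exits within time $\ell$. Hence $V\ge\gamma^\ell-a\ell\ge1-\eta$.

Let $\varphi(t)=\gamma^t-a(1-\gamma^t)/\lambda$ and $\Phi(x)=\varphi(\ell-|s|)\ge1-\eta$. From the core, moving axially to the nearer face earns $\Phi$. Along any trajectory, the reinforcement accumulated up to time $t$ plus $\gamma^t\Phi(x(t))$ has derivative

$$\gamma^t\Big[r-\lambda\Phi+(\lambda\Phi+a)\frac{d|s|}{dt}\Big]\le0\quad\text{almost everywhere.}$$

For $s\neq0$, equality holds only for the control $\operatorname{sign}(s)e_1$. So a trajectory that exits through a face $|s|=\ell$, or never exits, earns at most $\Phi$. Any other exit from the core takes time at least $1/\lambda$ and earns at most $1/e<\Phi$.

Thus $V=\Phi$ in the core. In its interior, off the plane $s=0$, $V$ is smooth and the unique optimal feedback is axial.

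### A.2. The greedy controls

All controls have $\tau=\delta$. Put $\beta=\gamma^\delta$, and extend $V^\delta$ by $1$ to all lattice points outside $O$. Since $r\le0$ and coasting is free, $0\le V^\delta\le1$.

The *level* of a lattice point is the integer $k=qs/\delta$. Put $N=\lceil q\ell/\delta\rceil$. A lattice point with $|\bar\xi|\le\Lambda$ lies in $O$ exactly when $|k|<N$. Axial steps change $k$ by $\pm q$, and lateral steps change it by $\pm1$. Coasting changes it by $+1$ or $-1$ with equal probabilities.

**Lemma 1.** *The table satisfies (9) with $\alpha=1$. For small $\delta$, no lateral control is greedy in the core.*

**Proof:** Fix $i$ and let $\Delta(\xi)=|V^\delta(\xi+\delta e_i)-V^\delta(\xi)|$. If neither point is in $O$, then $\Delta(\xi)=0$. If both are, (4) gives $\Delta(\xi)\le\beta\max\Delta(\zeta)$, the maximum being over the lattice neighbors $\zeta$ of $\xi$. If exactly one is, it can step to the other, so $\Delta(\xi)\le1-\beta+2a\delta\le(2a+\lambda)\delta$. Hence $\Delta\le(2a+\lambda)\delta$ everywhere, which proves (9).

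Now let $i\in\{2,3\}$ and $|\bar\xi|\le\Lambda-\delta$. If exactly one of the two points is in $O$, its level is $\pm(N-1)$. It can then exit by an axial step, so $\Delta(\xi)\le(a+\lambda)\delta$. By induction on $n$,

$$\Delta(\xi)\le\delta\max\{a+\lambda,\ \beta^n(2a+\lambda)\}\qquad\text{if }|\bar\xi|\le\Lambda-n\delta.$$

Take $n=\lfloor1/(\lambda\delta)\rfloor-1$, so that $\beta^n\le1/2$ for small $\delta$. Then $\Delta(\xi)\le(a+\lambda)\delta$ for $|\bar\xi|\le\Lambda_0+\delta$. In the core, a lateral control therefore has Q-value at most $V^\delta(\xi)+(a+\lambda)\delta-2a\delta<V^\delta(\xi)$. □

**Lemma 2.** *For small $\delta$, coasting is the only greedy control at every vertex of the core with $k\not\equiv\pm N\pmod q$.*

**Proof:** We show that $+e_1$ is not greedy when $k\not\equiv N$, by downward induction along a grid line parallel to $e_1$. The same argument with the levels reversed excludes $-e_1$ when $k\not\equiv-N$. Lemma 1 then gives the result.

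*The last vertex.* Here $N-q<k<N$, and $Q^\delta(\xi,+e_1)=\beta-a\delta$. A simple random walk from $k$ reaches $N$ before $N-q$ with probability at least $1/q$, and the mean time to reach one of them is at most $q^2/4$. Choose $n_0$, depending only on $q$, such that it reaches $N$ first and within $n_0$ steps with probability at least $1/(2q)$.

Consider the policy that coasts until the level is $N$ or $N-q$, for at most $n_0$ steps, and then applies $+e_1$ if it has not exited. For small $\delta$ it stays in $|\bar\xi|\le\Lambda$, and it always exits. Therefore

$$V^\delta(\xi)\ge1-\lambda\delta\Big(\frac{q^2}4+1\Big)-a\delta\Big(1-\frac1{2q}\Big)=1-a\delta+\lambda\delta\Big(\frac{q^2}4-1\Big)>Q^\delta(\xi,+e_1).$$

*The induction step.* Suppose that $+e_1$ is not greedy at $\xi^+=\xi+\delta e_1\in O$ but is greedy at $\xi$. Then $V^\delta(\xi)=\beta V^\delta(\xi^+)-a\delta<V^\delta(\xi^+)$. The control $-e_1$ cannot be greedy at $\xi^+$, since that would give the opposite inequality. By Lemma 1, coasting is greedy at $\xi^+$. Writing $\xi'$ for the coasting successor of $\xi$, we get

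$$V^\delta(\xi)=\beta^2\,\mathbb EV^\delta(\xi'+\delta e_1)-a\delta.$$

Now exchange the two steps. The inequality $V^\delta(\xi')\ge\beta V^\delta(\xi'+\delta e_1)-a\delta$ holds whether or not $\xi'\in O$. Hence

$$V^\delta(\xi)\ge\beta\,\mathbb EV^\delta(\xi')\ge\beta^2\,\mathbb EV^\delta(\xi'+\delta e_1)-\beta a\delta>V^\delta(\xi),$$

a contradiction. □

### A.3. Proof of Theorem 1

**Proof:** Choose $T$ with $\gamma^T\le\eta$. Then choose $q$ and $\Lambda>T+1+1/\lambda$ so large that

$$\Big(1-\frac{8m}q\Big)\Big(\frac{\Lambda_0-T-1}{\Lambda+1}\Big)^2>1-\eta.\tag{A.1}$$

Since $k\equiv-w/\delta\pmod q$, Lemma 2 leaves out at most two residues of $w/\delta$ modulo $q$. Together with Section A.1 and (A.1), this proves (i).

Let $B^\delta$ be the set of states with

$$|\bar x|\le\Lambda_0-T-1,\qquad|s|<\ell-2m\delta,\qquad\operatorname{dist}\big(w/\delta,\ \{N,-N\}+q\mathbb Z\big)>2m.$$

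As $\delta\to0$, the lower limit of $\operatorname{vol}(B^\delta)/\operatorname{vol}(O)$ is at least the left side of (A.1).

Coasting preserves $s$ and $w$ and has speed less than $1$. Also $|Ds|<2$ and $|Dw|<2$. Hence, along the coasting trajectory from a point of $B^\delta$ and up to time $T$, the ball of radius $m\delta$ lies in the core and all its vertices satisfy the condition of Lemma 2. By induction on the observation times, a controller of radius $m\delta$ coasts until time $T$. As $r\le0$ and $R=1$, it obtains at most $\gamma^T\le\eta$. □

## Appendix B: Proof of Theorem 2

### B.1. Preliminaries

Let $\Gamma_-$ be the part of $\partial O$ where all controls point strictly inward, and let $\Gamma_+=\partial O\setminus\Gamma$ be the part where all point strictly outward. By (2), both are unions of components of $\partial O$. Put

$$X=\{x\in\bar O:\ \operatorname{dist}(x,\Gamma_-)\ge d_1\}.$$

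We take $d_1>0$ so small that $\Omega\subset X$, that the rest of $\partial O$ is more than $3d_1$ away from $\Gamma_-$, and that within $3d_1$ of $\Gamma_-$ every control increases the distance to $\Gamma_-$. A trajectory that starts in $X$ then stays in $X$ until it exits.

For $x\in X$ with selected vertex $\xi$, put

$$z=\xi-x,\qquad\mu=\kappa|z|^2+\kappa\delta+1/\kappa.$$

We will often use $|z|+\delta\le\mu$ and $P(x,\xi)\ge-C|z|$. If $\xi_0$ is a vertex nearest to $x$, then $P(x,\xi_0)\le C\delta$, because $\kappa\delta\le1$. Comparing $\xi$ with $\xi_0$ gives

$$W(x)\ge V^\delta(\xi_0)-C\delta,\qquad c\kappa|z|^2\le V^\delta(\xi)-V^\delta(\xi_0)+C(|z|+\delta).\tag{B.1}$$

In particular, $|z|\le C\kappa^{-1/2}$ and $\mu\le C$. By taking $\kappa_0$ large, we make $|z|$ and $\delta$ as small as is needed below.

### B.2. One step of the controller

**Lemma 3.** *From $x\in X$, one of two things happens. Either the system exits, by rule (a) or during the current period, and collects at least $W(x)-C\mu$. Or it reaches a state $x'\in X$ at time $h$, and*

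$$\int_0^h\gamma^tr\,dt+\gamma^hW(x')\ge W(x)-Ch\mu.\tag{B.2}$$

**Proof:** *Rule (c), without exit.* Let $u$ be the control applied. Let $\zeta$ equal the successor $\xi'$ with probability $h/\tau\le1$, and equal $\xi$ otherwise. Since $u$ is greedy, (4) gives

$$\mathbb EV^\delta(\xi')=V^\delta(\xi)+\tau\big(\lambda V^\delta(\xi)-r(\xi,u)\big)+O(\delta^2).$$

It follows that

$$\int_0^h\gamma^tr\,dt+\gamma^h\,\mathbb EV^\delta(\zeta)\ge V^\delta(\xi)-Ch(|z|+\delta).\tag{B.3}$$

Write $\zeta-x'=z+\Delta$. By (3) and the Lipschitz continuity of $f$,

$$|\mathbb E\Delta|\le Ch(|z|+\delta),\qquad\mathbb E|\Delta|^2\le Ch\delta.$$

Since $\|A(x')-A(x)\|\le Ch$, expanding the quadratic form gives

$$\mathbb E\,(z+\Delta)^TA(x')(z+\Delta)\le z^TA(x)z+Ch(|z|^2+\delta).$$

The increments $\mathbb E\psi(\zeta)-\psi(\xi)$ and $\psi(x')-\psi(x)$ both equal $h\,D\psi(x)\cdot f(x,u)+O(h(|z|+\delta))$. Hence $\mathbb EP(x',\zeta)\le P(x,\xi)+Ch\mu$. As $P(x,\xi)\ge-C|z|$, we also have

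$$\gamma^h\,\mathbb EP(x',\zeta)\le P(x,\xi)+Ch\mu.$$

Subtract this from (B.3) and use $W(x')\ge\mathbb E[V^\delta(\zeta)-P(x',\zeta)]$. This gives (B.2).

*Rule (b).* During the period, $\psi$ increases at rate at least $c_0/2$, so there is no exit. The vector $\nu(x)$ is an average over $U(x)$, so by (7) the chosen control satisfies

$$z^TA(x)f(x,u)\ge(\nu\cdot D\psi)\,\big(z\cdot D\psi(x)\big)\ge-C(\delta+|z|^2).$$

The last inequality follows from $z\cdot D\psi(x)\ge\psi(\xi)-\psi(x)-C|z|^2$, with $\psi(\xi)>0$ and $\psi(x)\le C\delta$. Keeping the vertex $\xi$ and expanding, we obtain

$$P(x',\xi)\le P(x,\xi)+Ch\mu-Mc_0h/2.$$

Since $P(x',\xi)\ge-C\mu$, the left side of (B.2) is at least

$$V^\delta(\xi)-h(\|r\|_\infty+\lambda M_V)-P(x',\xi)-Ch\mu.$$

The choice of $M$ now gives (B.2).

*Rule (a).* A boundary point nearest to $x$ is at distance at most $|z|+K\delta<d_1$, so it is not in $\Gamma_-$. By (2) and compactness, the chosen control has outward speed at least $c$ in a fixed neighborhood of that point. The system exits within time $C(|z|+\delta)$. It collects at least $R(\xi)-C(|z|+\delta)\ge W(x)-C\mu$.

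*Rule (c), with exit.* The system cannot reach $\Gamma$ within the period, so it exits through $\Gamma_+$. It collects at least $R(\xi)-C(|z|+\delta)$, and $\operatorname{dist}(\xi,\Gamma_+)\le|z|+C\delta$. It remains to bound $V^\delta(\xi)$.

In a fixed neighborhood of $\Gamma_+$, every transition of the MDP decreases the mean of $\psi$ by at least $c\tau$. Run the greedy chain from $\xi$ until it reaches the frontier or leaves this neighborhood, and let $\Theta$ be the elapsed time. Since $\psi\ge-K\delta$ at all vertices, optional stopping gives $\mathbb E\Theta\le C(|z|+\delta)$. The displacement of the chain is at most $K^2\Theta$, so it leaves the neighborhood with probability at most $C\,\mathbb E\Theta$. Hence $V^\delta(\xi)\le R(\xi)+C\,\mathbb E\Theta$, and so $W(x)\le R(\xi)+C\mu$. □

Let $x_n$ be the successive observed states, up to the one at which the first alternative of Lemma 3 occurs, if it does. Let $\mu_n$ be the corresponding values of $\mu$. Summing the inequalities of Lemma 3 gives

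$$J(x_0)\ge W(x_0)-C\sum_nh\gamma^{nh}\mu_n-C\sup_n\gamma^{nh}\mu_n.\tag{B.4}$$

### B.3. Comparison between $W$ and $V$

**Lemma 4.** *If $\kappa\to\infty$ and $\kappa\delta\to0$, then $\limsup\,\max_X(W-V)\le0$.*

**Proof:** This is a doubling of variables, as in Crandall and Lions (1984). Let the maximum $G$ be attained at $x$, with selected vertex $\xi$. In the first alternative of Lemma 3, $G\le C\mu$. In the second, the dynamic programming principle gives

$$V(x)\ge\int_0^h\gamma^tr\,dt+\gamma^hV(x').\tag{B.5}$$

With (B.2), this yields $\gamma^hG\ge G-Ch\mu$, and again $G\le C\mu$.

If $\operatorname{dist}(x,\Gamma_-)\le2d_1$, then $x$ and $\xi$ lie in a fixed compact subset of $O$. In that case $G\le V^\delta(\xi)-V(x)+C|z|=o(1)$ by (5).

Otherwise, let $y$ be a point of $\bar O$ nearest to $\xi$. Then $y\in X$ and $|y-\xi|\le K\delta$. From $G\ge V^\delta(\xi)-P(y,\xi)-V(y)$ and the uniform continuity of $V$, we get

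$$P(x,\xi)\le P(y,\xi)+V(y)-V(x)=o(1).$$

Thus $\kappa|z|^2=o(1)$, and $G\le C\mu=o(1)$. □

### B.4. Proof of Theorem 2

**Proof:** Rules (a) and (b) are in force only within distance $C(|z|+\delta)$ of $\partial O$. Rule (c) uses a greedy control of a vertex at distance $|z|$. So the controller has radius $C(\sup|z|+\delta)\le C\kappa^{-1/2}$.

*(i)* Apply Lemma 4 with $\kappa/2$ in place of $\kappa$. It gives a number $\omega\to0$, which we may take larger than $\kappa\delta+1/\kappa$, such that

$$W(x)+\frac\kappa2z^TA(x)z\le V(x)+\omega\qquad\text{on }X.$$

Put $Z=V-W+2\omega$. Then $\mu\le CZ(x)$. By (B.2) and (B.5), $\gamma^hZ(x_{n+1})\le(1+Ch)Z(x_n)$, and therefore

$$\mu_n\le C\min\{1,\ e^{Cnh}Z(x_0)\}.$$

For every $T>0$, (B.4) now gives

$$V(x_0)-J(x_0)\le Ce^{CT}Z(x_0)+C\gamma^T.$$

By (B.1) and (5), $Z\to0$ uniformly on $\Omega$. We pass to the limit and then let $T\to\infty$.

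*(ii)* By (B.1) and (9), $\kappa|z|^2\le C(|z|+\delta)^\alpha$. The condition $\kappa\delta\le1$ implies $\sigma\ge\delta$, so $|z|\le C\sigma$. This gives the radius. It also gives $\mu\le C(\sigma^\alpha+\delta\sigma^{\alpha-2})$, because $1/\kappa=\sigma^{2-\alpha}\le\sigma^\alpha$. Now (10) follows from (B.4) and (B.1). □

On a torus, the argument is applied to the periodic lifts, with $A=I$, $\psi=0$ and rule (c) only. The constants in (ii) then depend only on $d,\gamma,K,H,\alpha$ and on the bounds and Lipschitz constants of $f$ and $r$.

## Appendix C: Proof of Theorem 3

All constants in this appendix depend only on $\gamma$ and $L$.

### C.1. The upper bound

The next estimates are of a standard kind. We prove them because the exact exponent matters.

**Lemma 5.** *For every problem of $\mathcal P$, (9) holds with $H=C$. Moreover $V(x)\le V^\delta(\xi_0)+C\delta^{\alpha/2}$, where $\xi_0$ is a vertex nearest to $x$.*

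**Proof:** Consider the continuous-time chain that jumps by $\pm\delta e_i$ at rate $f_i^\pm/\delta$. Let $\mathcal L_u$ be its generator. Its value function $\hat V$ solves $\lambda\hat V=\max_u(r+\mathcal L_u\hat V)$. Dividing each difference $Q^\delta-V^\delta$ by $\tau\gamma^\tau$ shows that $V^\delta$ solves the same equation up to $O(\delta)$. By the maximum principle, $|V^\delta-\hat V|\le C\delta$.

Run an optimally controlled chain $X_t$ from $\xi$, and a chain $X'_t$ from $\zeta$ with the same controls, both lifted to $\mathbb R^3$. Couple them so that each kind of jump occurs simultaneously at the smaller of its two rates. Unmatched jumps then have total rate $\|f(X_t,u)-f(X'_t,u)\|_1/\delta$, so

$$\mathbb E\|X_t-X'_t\|_1\le e^{Lt}\|\xi-\zeta\|_1.$$

Since $L\ne\lambda$,

$$\int_0^\infty e^{-\lambda t}\min\{1,\,pe^{Lt}\}\,dt\le Cp^\alpha\qquad\text{for all }p>0.\tag{C.1}$$

Hence $\hat V(\xi)-\hat V(\zeta)\le C|\xi-\zeta|^\alpha$, which gives (9).

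Next, apply the same open-loop control to the system from $x$ and to the chain from $\xi_0$. The chain has drift $f$, and its martingale part has second moment at most $C\delta t$. Gronwall's lemma gives $\mathbb E\|X_t-x(t)\|_1\le C\sqrt\delta\,e^{Lt}$. The second claim follows from (C.1). □

To prove the upper bound in (11), take $\sigma=\rho/C$, where $C\ge1$ is the radius constant of Theorem 2(ii), and put $\kappa=\sigma^{\alpha-2}$. For small $\delta$ we have $\kappa\ge\kappa_0$.

If $\kappa\delta>1$, the bound is met by the nearest-vertex controller, because every loss is at most $6/\lambda$. Otherwise, (10) and Lemma 5 bound the loss by $C(\delta^{\alpha/2}+\rho^\alpha+\delta\rho^{\alpha-2})$. The last term is the largest when $\rho\le\sqrt\delta$.

### C.2. A family of problems

Write $w=x_2-x_3$. If $L>\lambda$, let $b(w)=L\sin w$ and $g(w)=1-\cos w$. If $L<\lambda$, let $b=0$ and $g(w)=|\sin w|$. For $\varepsilon\in(0,1]$, the following problem belongs to $\mathcal P$.

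| control | $f$ | $r$ |
|---|---|---|
| working | $(1,\ b(w),\ 0)$ | $1+g(w)$ |
| coasting | $(0,\ 1/2,\ 1/2)$ | $1-\varepsilon$ |

The plane $w=0$ is invariant, and $V=1/\lambda$ on it. Coasting forever from this plane loses $\varepsilon/\lambda$.

In the MDP, put $j=w/\delta$. Coasting takes time $\delta$ and moves $j$ by $+1$ or $-1$ with equal probabilities. Working takes time $\tau=\delta/(1+|b|)$. It moves $j$ by $\operatorname{sign}b$ with probability $\theta=\tau|b|/\delta$, and otherwise leaves $j$ unchanged. By uniqueness in (4), $V^\delta$ is an even function of $j$ alone.

Write $V^\delta=1/\lambda+G(j)$, and write $1/\lambda+Y(j)$ for the value of always working. Since $\tau\ge(1-\gamma^\tau)/\lambda$, we have

$$Y(j)\ge\gamma^\tau\,\mathbb EY(j')+\tau g(j\delta),\tag{C.2}$$

where $j'$ is the successor under working. In particular $G\ge Y\ge0$.

**Lemma 6.** *For $1\le n\le1/\delta$, we have $Y(n)\ge c(n\delta)^\alpha$.*

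**Proof:** If $b=0$, then (C.2) gives $Y(n)\ge\sin(n\delta)/\lambda$.

Otherwise, let $n_*=\lfloor1/\delta\rfloor$. From $n_*$, the working chain stays in $1/2\le w\le\pi+\delta$, where $g\ge c$. So $Y(n_*)\ge c$. For $1\le j<n_*$, (C.2) gives

$$Y(j+1)\le\Big(1+\frac{\gamma^{-\tau}-1}\theta\Big)Y(j)\le\Big(1+\frac{\lambda\delta(1+C\delta)}{L\sin j\delta}\Big)Y(j)\le\Big(1+\frac\alpha j+C\delta\Big)Y(j).$$

Multiplying these inequalities gives $Y(n_*)\le C(n_*/n)^\alpha\,Y(n)$. □

**Lemma 7.** *There is a constant $t>0$ with the following property. Let $\delta^{\alpha/2}\le\varepsilon\le1$ and $\sigma=(\delta/\varepsilon)^{1/(2-\alpha)}$. Then coasting is the only greedy control wherever $(|j|+1)\delta\le t\sigma$.*

**Proof:** The definition of $\sigma$ gives

$$\sigma\le\sqrt\delta,\qquad\sigma^\alpha\le\varepsilon,\qquad\varepsilon\sigma^2/\delta=\sigma^\alpha.$$

*A lower bound on $G$.* Let $c_1$ be a small constant. Suppose that $c_1\sigma\ge\delta$, and put $n=\lfloor c_1\sigma/\delta\rfloor$, so that $n\delta\ge c_1\sigma/2$. From $|j|\le n$, coast until $|j|=n$ and then work forever. The number $S$ of coasting steps has mean at most $n^2$, so

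$$G(j)\ge Y(n)-\mathbb E(1-\gamma^{\delta S})\Big(Y(n)+\frac\varepsilon\lambda\Big)\ge(1-\lambda c_1^2)\,Y(n)-c_1^2\sigma^\alpha.$$

By Lemma 6, and because $\alpha<2$, we can fix $c_1$ and $c_2>0$ such that

$$G(j)\ge c_2\sigma^\alpha\qquad\text{whenever }(|j|+1)\delta\le c_1\sigma.\tag{C.3}$$

*An upper bound where working is greedy.* Let $j\ge0$ and $(j+1)\delta\le t\sigma$, with $t\le1$. For $0\le i\le j$, the inequality $V^\delta\ge Q^\delta(\cdot,\text{coasting})$ gives

$$G(i+1)-2G(i)+G(i-1)\le2\delta\big(\lambda G(i)+\varepsilon+C\delta\big)\le C\delta\big(G(j)+\varepsilon\big).$$

The second inequality uses $G(i)\le G(j)+C\sigma^\alpha$, which follows from Lemma 5. Summing over $i$ and using $G(-1)=G(1)$, we obtain

$$G(j+1)-G(j)\le C(j+1)\delta\,\big(G(j)+\varepsilon\big).$$

If working is greedy at $j$, then

$$(1-\gamma^\tau)\Big(\frac1\lambda+G(j)\Big)=\gamma^\tau\theta\,\big(G(j+1)-G(j)\big)+\tau\big(1+g(j\delta)\big).$$

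Divide by $\tau$, and use $\theta/\tau\le Lj$ and $g(j\delta)\le j\delta$. This gives

$$G(j)\le C(j+1)\delta+C(j+1)^2\delta\,\big(G(j)+\varepsilon\big)\le Ct\sigma+Ct^2G(j)+Ct^2\sigma^\alpha.$$

For small $t$, it follows that $G(j)\le Ct\sigma^\alpha$. This contradicts (C.3) once $t\le c_1$ and $Ct<c_2$. The case $j<0$ follows by symmetry. □

### C.3. The lower bound

Let $\delta\le\rho\le t\sqrt\delta/3$, and choose

$$\varepsilon=\min\Big\{1,\ \delta\Big(\frac t{3\rho}\Big)^{2-\alpha}\Big\}.$$

Then $\varepsilon\ge\delta^{\alpha/2}$, and the number $\sigma$ of Lemma 7 satisfies $t\sigma\ge3\rho$. A vertex within distance $\rho$ of the plane $w=0$ has $(|j|+1)\delta\le\sqrt2\rho+\delta\le3\rho$, so coasting is its only greedy control.

A controller of radius $\rho$ started at $0$ therefore coasts forever and loses $\varepsilon/\lambda$. This is the lower bound in (11).

If $L>\lambda$ and $\rho\le(t/3)\,\delta^{1/(2-\alpha)}$, then $\varepsilon=1$. The problem is then real-analytic and independent of $\delta$, and $J(0)=0$. This completes the proof of Theorem 3. □
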